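# Minimum Distance Fitting and Checking of a Regression Model That Holds Only on an Unknown Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parametric regression model is assumed to be correct on $[0,1]^d$ outside an unknown set of arbitrary shape and of measure at most $\eta$. The regression function is Hölder smooth of a known order $s>0$. The unknown design density is bounded away from zero and infinity, and the errors may be heteroscedastic, with bounded conditional variance. The model is smooth and remains identifiable, with a margin, for $\eta\le\eta_0<1/2$. Under these conditions the minimax rate for estimating the parameter is shown to be
$$n^{-1/2}+\eta\,n^{-s/(2s+d)}\{\log(e+\eta\,n^{d/(4s+2d)})\}^{-(s+d)/(2s+d)}.$$
A reweighted minimum distance estimator attains it without knowing $\eta$. Thus $n^{1/2}$-consistency is possible if and only if $\eta=O(n^{-d/(4s+2d)})$. The minimax separation rate for testing this hypothesis is also found, against alternatives that depart from every member of the model on a set of fixed measure exceeding $\eta_0$. It equals
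$$n^{-2s/(4s+d)}+\eta^{1/2}n^{-s/(2s+d)}(\log n)^{-(s+d)/(2s+d)}.$$

*Keywords and Phrases:* Region of validity, robustness, minimax rate, heteroscedasticity, moment matching.

## 1 Introduction

This paper is concerned with fitting and checking a regression model when one does not know where the model holds. Let $X$ take values in $\mathcal I=[0,1]^d$, let $\mu(x)=E(Y|X=x)$, and let $\{m_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^q$, be a parametric family. Koul and Ni (2004) test whether $\mu=m_{\theta_0}$ on a prescribed compact set, and estimate $\theta_0$, by minimizing an $L_2$ distance over that set. Writing $|A|$ for the Lebesgue measure of $A\subset\mathcal I$, we consider instead
$$H_0(\eta):\quad |\{x:\mu(x)\ne m_{\theta_0}(x)\}|\le\eta,\quad\text{for some }\theta_0\in\Theta .$$
Nothing is assumed about the exceptional set beyond its measure. Given a random sample of size $n$, we wish to estimate $\theta_0$ and to test $H_0(\eta)$ against
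$$H_1(\rho):\quad |\{x:|\mu(x)-m_\theta(x)|>\rho\}|\ge\eta_1,\quad\text{for all }\theta\in\Theta .$$
Here $0\le\eta\le\eta_0<\eta_1<1$, the numbers $\eta_0<1/2$ and $\eta_1$ are fixed, and $\eta$ may depend on $n$.

The case $\eta=0$ has a large literature, including Härdle and Mammen (1993), Zheng (1996), Stute (1997), and, for minimax rates, Guerre and Lavergne (2002). An unknown region of validity appears in Mallik, Sen, Banerjee and Michailidis (2011), where it is an interval, and in Izzo, Liu and Zou (2023), where it is a box. Forneron (2023) treats moment conditions that fail for a few outlying observations. We know of no earlier minimax theory for $H_0(\eta)$.

Robustness is a principal reason for using the minimum distance method of Wolfowitz (1957); see Beran (1977) and Donoho and Liu (1988). The $L_2$ distance does not provide it here. Suppose the model consists of the constants, and $\mu-\theta_0$ is a bump of smoothness $s$ whose support has measure $\eta$. The bump can move the $L_2$ projection by an amount of order $\eta^{1+s/d}$. The $L_2$ fit is then inconsistent for fixed $\eta$, and it loses the rate $n^{-1/2}$ once $\eta\gg n^{-d/(2s+2d)}$.

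This suggests the bounded distance
$$T(\theta)=\int_{\mathcal I}\big[1-K\big(\omega\{\mu(x)-m_\theta(x)\}\big)\big]dx,\qquad K(y)=\int_{-1}^1(1-|t|)e^{ity}dt=\Big(\frac{\sin(y/2)}{y/2}\Big)^2.\tag{1.1}$$
Roughly, $T(\theta)$ is the measure of the set where the model errs by more than $1/\omega$. The question is how large $\omega$ can be. We estimate the integrand with small bias and large variance, and let the integration over $x$ remove the variance. The same estimate then serves as a signed weight in a least squares equation and in an $L_2$ statistic.

To state the results, put
$$\rho_n=n^{-\frac s{2s+d}}(\log n)^{-\frac{s+d}{2s+d}},\qquad \zeta_n=n^{-\frac{2s}{4s+d}},\qquad \lambda_n(\eta)=\log\big(e+\eta\,n^{\frac d{4s+2d}}\big),$$
$$r_n(\eta)=n^{-1/2}+\eta\,n^{-\frac s{2s+d}}\lambda_n(\eta)^{-\frac{s+d}{2s+d}},\qquad t_n(\eta)=\zeta_n+\eta^{1/2}\rho_n .\tag{1.2}$$
Under the assumptions of Section 2, we prove that $r_n(\eta)$ is the minimax rate of estimation in probability and that $t_n(\eta)$ is the minimax rate of testing. Both statements hold uniformly in $0\le\eta\le\eta_0$. They have three consequences.

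* For fixed $\eta>0$ both rates equal $\rho_n$. This is faster than the minimax rate for estimating $\mu$ at a single point.
* The rate $n^{-1/2}$ is attainable exactly when $\eta=O(n^{-d/(4s+2d)})$. When $\eta$ is of smaller order, a simple estimator has the normal limit that least squares has under an exact model.
* The classical testing rate $\zeta_n$ is attainable exactly when $\eta=O(\zeta_n^2/\rho_n^2)$.

The closest earlier work concerns $k$ normal observations of which a fraction $\eta$ have arbitrary means; see Jin (2008), Cai and Jin (2010), Carpentier and Verzelen (2019) and Kotekal and Gao (2025). The Fourier device in (1.1) comes from this literature. The last paper shows that, with unit variances and $k^{-1/2}\le\eta\le1/4$, the common mean of the remaining observations can be estimated at the optimal rate $\eta\{\log(e+\eta^2k)\}^{-1/2}$. Binning our data, and balancing this rate against the discretization error, suggests the rate $(n\log n)^{-s/(2s+d)}$ for fixed $\eta$. For $d=1$ this is also the rate that Lepski, Nemirovski and Spokoiny (1999) attain for the $L_1$ norm of a Hölder function. Han, Jiao and Mukherjee (2020) prove it optimal for that functional over Besov balls with a finite integrability index.

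The rate $\rho_n$ is smaller than this by the factor $(\log n)^{d/(2s+d)}$. The gain comes from using many window widths, where Koul and Ni use two. We write $\mu(x)$ as a sum of increments between successive widths. The increments at narrow widths are very noisy. But the Hölder condition makes them uniformly small, so polynomials of low degree suffice for them. Their total cost is then of the same order as that of the widest window alone. This is the content of Lemma 3.2.

Several other tools are borrowed. Restricting a polynomial estimator by a preliminary test is as in Cai and Low (2011). Taylor terms are estimated from independent subsamples as in Koltchinskii and Li (2023). A related trade between degree and resolution occurs, for smooth functionals, in Robins, Li, Tchetgen and van der Vaart (2008). We adapt to $\eta$ by the method of Lepski (1990). The lower bounds use the moment matching of Lepski, Nemirovski and Spokoiny (1999) and the $\chi^2$ method described in Ingster and Suslina (2003).

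The procedures use $s$ and the constants in the assumptions. No attempt is made to optimize their tuning constants.

Section 2 lists the assumptions. Section 3 estimates the distance (1.1) and treats its minimizer. Sections 4 and 5 give the estimator and the test, and Section 6 proves the lower bounds.

## 2 Assumptions

Let $\underline s$ be the largest integer strictly less than $s$. Let $\|g\|_s$ be the maximum of the supremum norms on $\mathcal I$ of the partial derivatives of $g$ of orders $0,\dots,\underline s$, and of the Hölder constants, with exponent $s-\underline s$, of those of order $\underline s$. The observations are i.i.d. copies of $(X,Y)$, and $\varepsilon=Y-\mu(X)$. We write $\mathcal P$ for the class of laws satisfying the following three conditions.

(e) $E(\varepsilon^2|X)\le\sigma^2$, where $\sigma>0$.

(f) $X$ has a density $f$ on $\mathcal I$ with $0<f_0\le f\le1/f_0$.

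(s) $\|\mu\|_s\le L$.

The conditions on the model are as follows.

(m1) $\Theta$ is compact and convex, with nonempty interior. The function $m_\theta(x)$ is measurable in $x$, bounded by $L$, and differentiable in $\theta$. Its gradient satisfies $\|\dot m_\theta(x)\|\le L_1$ and $\|\dot m_\theta(x)-\dot m_{\theta'}(x)\|\le L_1\|\theta-\theta'\|$.

(m2) For some $b,\gamma>0$ and all $\theta,\theta'\in\Theta$,
$$|\{x:|m_\theta(x)-m_{\theta'}(x)|\ge b\|\theta-\theta'\|\}|\ge2\eta_0+\gamma .$$

(m3) $\|m_\theta\|_s\le L/2$ and $\|m_\theta-m_{\theta'}\|_s\le L_1\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.

Let $\mathcal P(\theta,\eta)$ consist of the laws in $\mathcal P$ with $|\{\mu\ne m_\theta\}|\le\eta$. By (m2), such a law determines $\theta$ when $\eta\le\eta_0$. Condition (m3) is needed only in Sections 5 and 6. A polynomial regression model with $\Theta$ as in (m1) satisfies all three conditions for every $\eta_0<1/2$, if $L$ and $L_1$ are large enough.

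Passing to the limit in (m2) with Fatou's lemma, first at interior points of $\Theta$ and then at the boundary, gives
$$|\{x:|v^T\dot m_\theta(x)|\ge b\}|\ge2\eta_0+\gamma,\qquad\theta\in\Theta,\ \|v\|=1.\tag{2.1}$$
We also use that $0\le K(y)\le\min(1,4/y^2)$, $1-K(y)\le y^2$ and $|K'|\le1$.

Below, $C$ and $c$ are positive constants depending only on $d,s,\Theta,\eta_0,\eta_1$ and the constants above, and $n$ is large. All $o$, $o_p$ and $O_p$ statements are uniform in $\eta$ and in the laws considered. For a random variable $\xi$, $\|\xi\|_P=(E|\xi|^2)^{1/2}$. For a function $g$, $\|g\|_A^2=\int_Ag^2dx$.

The procedures use at most seven disjoint subsamples, called *blocks*. Replacing $n$ by $n/7$ changes (1.2) only by bounded factors. We therefore let each block have size $n$, except in Theorem 4.2.

## 3 The estimated distance and consistency of its minimizer

Fix an integer $\ell$ with $\ell_0\le\ell\le\log n$, where $\ell_0$ is a large constant. Let $h$ be the power of $1/2$ satisfying
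$$1\le h\,(n/\ell)^{1/(2s+d)}<2,\tag{3.1}$$
and call the dyadic cubes of side $h$ *cells*. Let $J$ be the least integer with $2^{Js}\ge\ell^2$, and put
$$h_j=2^{-j}h,\qquad D_j=\lceil C_1\ell/(j+1)^3\rceil,\qquad0\le j\le J.$$
Choose $C_1=C_1(s)\ge1$ so that the first inequality below holds. The second holds because $J=O(\log\ell)$.
$$D_j\ge17e^2\ell\,2^{-js},\qquad\sum_{j\le J}(j+1)D_j\le C\ell.\tag{3.2}$$

Let $B=C_2\ell$, where the integer $C_2=C_2(s,d)$ is chosen in the proof of Lemma 3.2, and let $M=2B+\sum_jD_j+1$. In each cell, divide the first $M\nu$ observations of a block that fall there into $M$ *batches* of size
$$\nu=\lfloor f_0nh^d/(2M)\rfloor\asymp h^{-2s}.$$
By the Chernoff bound, the probability that some cell has too few observations is at most $h^{-d}\exp(-f_0nh^d/8)$. This is $o(1)$ even after summing over $\ell$. We may therefore argue as if the block were continued indefinitely. All batches are then independent, and each is an i.i.d. sample from the conditional law given its cell.

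For $x\in\mathcal I$, let $R$ be the dyadic cube of side $h_j$ containing $x$. Let $\psi$ be a basis of the polynomials of degree at most $\underline s$, orthonormal under the uniform law on $R$. For a batch from the cell of $x$, put
$$G=\frac{2^{jd}}\nu\sum_{X_i\in R}\psi(X_i)\psi(X_i)^T,\qquad w_i(x)=\frac{2^{jd}}\nu\,\psi(x)^TG^{-1}\psi(X_i)\,I(X_i\in R).$$
Set all $w_i(x)=0$ unless the eigenvalues of $G$ lie in $[f_0^2/2,\,2/f_0^2]$. For responses $g(X_i)+\varepsilon_i$, define
$$\hat g_j(x)=\sum_iw_i(x)\{g(X_i)+\varepsilon_i\},\qquad S_jg(x)=E\hat g_j(x).$$
The operator $S_j$ is linear.

**Lemma 3.1** *Assume (e) and (f). For bounded $g$, $|S_jg(x)|\le C|R|^{-1}\int_R|g|$. If $\|g\|_s\le2L$, then*
$$|S_jg(x)-g(x)|\le Ch_j^s,\qquad E\{\hat g_j(x)-g(x)\}^2\le Ch^{2s}2^{jd},\qquad0\le j\le J.$$

**Proof.** We always have $|w_i(x)|\le C2^{jd}\nu^{-1}I(X_i\in R)$, which gives the first claim.

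The eigenvalues of $EG$ lie in $[f_0^2,1/f_0^2]$, and the entries of $G$ have variance at most $C2^{jd}/\nu$. So the eigenvalue condition fails with probability at most $Ch^{2s}2^{jd}$. This is at most $h_j^s$ for large $n$, because $2^J$ is bounded by a power of $\log n$. When the condition holds, the weights reproduce polynomials, and $R$ contains at most $C\nu2^{-jd}$ points. Hence $\sum|w_i|\le C$ and $\sum w_i^2\le C2^{jd}/\nu$. Taylor's formula and (e) now give the two bounds. □

We next estimate $K(\omega\{\mu(x)-z\})$ for a real number $z$. Put
$$U_0=\hat\mu_0(x)-z,\qquad U_j=\hat\mu_j(x)-\hat\mu_{j-1}(x),\quad1\le j\le J.$$
By Lemma 3.1 there is a constant $C_0\ge1$ such that, with $a=C_0h^s$,
$$\|\hat\mu_0(x)-\mu(x)\|_P\le a,\qquad|E\hat\mu_J(x)-\mu(x)|\le a/\ell^2,$$
$$|EU_j|\le a2^{-js},\qquad\|U_j\|_P\le a2^{jd},\qquad1\le j\le J.\tag{3.3}$$
Take $\omega=\omega_\ell=\ell/a$. Then
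$$1/\omega_\ell\asymp n^{-\frac s{2s+d}}\ell^{-\frac{s+d}{2s+d}},\qquad a^2h^d\le C\ell/n.\tag{3.4}$$

Let $U_{j1},U_{j2},\dots$ be copies of $U_j$, each pair of subscripts using its own batch, and define
$$\mathcal E_j(t)=\sum_{p=0}^{D_j-1}\frac{(it\omega)^p}{p!}\,U_{j1}\cdots U_{jp}.$$
From $2B$ further batches compute $2B$ copies of $U_0$. Let $\Gamma=1$ if at least $B$ of them satisfy $|U_0|\le8a$, and $\Gamma=0$ otherwise. One batch is left over for use in Section 5. Finally, put
$$W_\ell(x,z)=\Gamma\int_{-1}^1(1-|t|)\prod_{j=0}^J\mathcal E_j(t)\,dt .$$
This is real, because $\mathcal E_j(-t)=\overline{\mathcal E_j(t)}$. Its restrictions to different cells are independent.

**Lemma 3.2** *For every law in $\mathcal P$, every $x\in\mathcal I$ and every $z\in\mathbb R$, with $u=\mu(x)-z$ and $W=W_\ell(x,z)$,*
$$\text{(a)}\ \ |EW-K(\omega u)|\le2/\ell,\qquad\text{(b)}\ \ |u\,EW|\le4/\omega,\qquad\text{(c)}\ \ (1+u^2/a^2)\,EW^2\le e^{C\ell}.$$

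**Proof.** Let $v=|u|/a$. By independence and (3.3),
$$\|\mathcal E_0(t)\|_P\le\sum_{p<D_0}\frac{\{\ell(1+v)\}^p}{p!}\le e^\ell(1+v)^{D_0}.$$
For $j\ge1$, (3.2) and (3.3) give $\omega\|U_j\|_P\le\ell2^{jd}\le D_j2^{j(s+d)}$. Hence
$$\|\mathcal E_j(t)\|_P\le e^{D_j}\,2^{j(s+d)D_j}.$$
Multiply these bounds and use the second part of (3.2). For some $C'=C'(s,d)$,
$$\|W\|_P\le P(\Gamma=1)^{1/2}\,e^{C'\ell}(1+v)^{D_0}.\tag{3.5}$$
This proves (c) for $v\le16$.

Suppose $v>16$. Chebyshev's inequality gives $P(|U_0|\le8a)\le4/v^2$, so
$$P(\Gamma=1)\le4^B(4/v^2)^B\le v^{-B}.$$
Choose $C_2$ so that $B/2\ge2D_0+2+(C'+1)\ell$. Since $1+v\le v^2$, (3.5) yields $(1+v)\|W\|_P\le e^{-\ell}$. Also $\omega|u|=\ell v$ and $K(\omega u)\le\ell^{-2}$. All three claims follow in this case.

Now suppose $v\le16$. For $|t|\le1$, the numbers $y_j=t\omega EU_j$ satisfy $|y_j|\le17\ell2^{-js}\le D_j/e^2$. Moreover, $E\mathcal E_j(t)$ is the Taylor polynomial of $e^{iy_j}$ of degree $D_j-1$. Therefore
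$$|E\mathcal E_j(t)-e^{iy_j}|\le(e|y_j|/D_j)^{D_j}\le e^{-D_j}\le\exp\{-\ell/(J+1)^3\}.$$
As $J=O(\log\ell)$, the product of the $E\mathcal E_j(t)$ is within $\ell^{-2}$ of $\exp(i\sum y_j)$ for $\ell\ge\ell_0$. The sum $\sum EU_j$ telescopes to $E\hat\mu_J(x)-z$. Consequently
$$EW=P(\Gamma=1)\{K(\omega u+e_1)+e_2\},\qquad|e_1|\le\ell^{-1},\quad|e_2|\le\ell^{-2}.\tag{3.6}$$
Since $|y|K(y)\le2$ and $\omega|u|\le16\ell$, this gives (b).

If $v\le4$, then $P(|U_0|>8a)\le1/16$, so $P(\Gamma=0)\le4^{-B}$. If $v>4$, then $K(\omega u)\le\ell^{-2}$. In either case (a) follows from (3.6). □

Compute $W_\ell$ from the first block with $\ell=\lfloor c_*\log n\rfloor$, where $c_*$ is a small constant. In (1.1), $\omega$ will always have the corresponding value, which is of order $1/\rho_n$. For a cell $Q$, let $\xi_Q(\theta)$ be $h^{-d}\int_QW_\ell(x,m_\theta(x))dx$, truncated at $\pm h^{-d/4}$. Let $\Theta_n\subset\Theta$ be a $1/n$-net with at most $Cn^q$ points. Define
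$$T_n(\theta)=1-h^d\sum_Q\xi_Q(\theta),\qquad\tilde\theta_n=\operatorname{argmin}_{\theta\in\Theta_n}T_n(\theta).$$

**Corollary 3.1** *Under (m1), $\max_{\theta\in\Theta_n}|T_n(\theta)-T(\theta)|=o_p(1)$, uniformly over $\mathcal P$.*

**Proof.** By Lemma 3.2(c), truncation changes each mean by at most $e^{C\ell}h^{d/4}$. This is $o(1)$ if $c_*$ is small. With Lemma 3.2(a), it follows that $ET_n(\theta)=T(\theta)+o(1)$ uniformly in $\theta$. The cells are independent, so Hoeffding's inequality gives
$$P(|T_n(\theta)-ET_n(\theta)|>t)\le2\exp(-t^2h^{-d/2}/2).$$
Now sum over $\Theta_n$. □

**Theorem 3.1** *Under (m1) and (m2) there is a constant $C_*$ such that, uniformly over $\theta_0\in\Theta$ and $\mathcal P(\theta_0,\eta_0)$,*
$$T_n(\tilde\theta_n)\le\eta_0+o_p(1),\qquad P(\|\tilde\theta_n-\theta_0\|\le C_*\rho_n)\to1.$$

**Proof.** At the net point nearest $\theta_0$, $T\le\eta_0+(\omega L_1/n)^2$. By Corollary 3.1, both $T_n(\tilde\theta_n)$ and $T(\tilde\theta_n)$ are at most $\eta_0+o_p(1)$.

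By (m2), $|\mu-m_\theta|\ge b\|\theta-\theta_0\|$ on a set of measure at least $\eta_0+\gamma$. So $\|\theta-\theta_0\|\ge t/\omega$ implies $T(\theta)\ge(\eta_0+\gamma)\{1-4/(bt)^2\}$. This exceeds $\eta_0+\gamma/2$ for a large constant $t$. □

## 4 Rate of convergence and asymptotic distribution

The estimator $\tilde\theta_n$ has the right rate for fixed $\eta>0$. To gain from a small $\eta$, we reweight. Compute $W(x)=W_\ell(x,m_{\tilde\theta_n}(x))$ from the second block. From the third block form
$$\Psi(\theta)=n^{-1}\sum_iW(X_i)\,\dot m_{\tilde\theta_n}(X_i)\{Y_i-m_\theta(X_i)\}.\tag{4.1}$$
Let $\hat\theta_{n\ell}$ minimize $\|\Psi(\theta)\|$ over the convex set
$$\mathcal B=\{\theta\in\Theta:\|\theta-\tilde\theta_n\|\le2C_*\rho_n\}.$$
Do this for all $\ell_0\le\ell\le\ell_1:=\lfloor c_1\log n\rfloor$, and put $\tau_\ell=e^{C_3\ell}n^{-1/2}$. The constants are those of Lemma 4.1 below. Let $\hat\ell$ be the least $\ell$ such that
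$$\|\hat\theta_{n\ell}-\hat\theta_{n\ell'}\|\le4\tau_{\ell'}\quad\text{for all }\ell\le\ell'\le\ell_1,$$
and define $\hat\theta_n=\hat\theta_{n\hat\ell}$. This estimator does not involve $\eta$.

**Theorem 4.1** *Under (m1) and (m2),*
$$\lim_{t\to\infty}\ \limsup_n\ \sup_{0\le\eta\le\eta_0}\ \sup_{\theta_0\in\Theta}\ \sup_{P\in\mathcal P(\theta_0,\eta)}P\big(\|\hat\theta_n-\theta_0\|>t\,r_n(\eta)\big)=0.$$

The proof rests on the following lemma.

**Lemma 4.1** *Assume (m1) and (m2). There are constants $\ell_0,c_1,C_3$ with the following property. Let $P\in\mathcal P(\theta_0,\eta)$, $\eta\le\eta_0$, and put*
$$\beta_\ell=C_3\,\eta\,n^{-\frac s{2s+d}}\ell^{-\frac{s+d}{2s+d}}.$$
*Then, on the event $\|\tilde\theta_n-\theta_0\|\le C_*\rho_n$,*
$$P\big(\|\hat\theta_{n\ell}-\theta_0\|>\beta_\ell+\tau_\ell\,\big|\,\tilde\theta_n\big)\le e^{-\ell}+n^{-c},\qquad\ell_0\le\ell\le\ell_1 .$$

**Proof.** We argue conditionally on $\tilde\theta_n$. Write $\bar W(x)=EW(x)$ and $\delta=\mu-m_{\theta_0}$. By (3.4), for small $c_1$,
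$$\sup_x|m_{\tilde\theta_n}(x)-m_{\theta_0}(x)|\le1/(2\omega_\ell).\tag{4.2}$$
Lemma 3.2 then gives
$$\bar W\ge1/2\ \text{ on }\{\delta=0\},\qquad\bar W\ge-2/\ell,\qquad|\bar W\delta|\le5/\omega_\ell,\qquad\delta^2EW^2\le a^2e^{C\ell}.\tag{4.3}$$

Let $\phi(X,Y)$ be real valued, with $\bar\phi(x)=E(\phi|X=x)$. Condition on $W$, and use the independence of the cells and the Cauchy–Schwarz inequality within each cell. This gives
$$\operatorname{Var}\Big\{n^{-1}\sum_iW(X_i)\phi(X_i,Y_i)\Big\}\le n^{-1}E\{W^2(X)\phi^2\}+Ch^d\int\bar\phi^2\,EW^2\,dx.\tag{4.4}$$

The derivative of $\Psi$ is $-A(\theta)$, where
$$A(\theta)=n^{-1}\sum_iW(X_i)\,\dot m_{\tilde\theta_n}(X_i)\,\dot m_\theta(X_i)^T.$$
By (2.1) and (4.3), for every unit vector $v$ and large $\ell_0$,
$$v^TEA(\tilde\theta_n)v\ge\gamma b^2f_0/2-2L_1^2/\ell\ge\gamma b^2f_0/4 .$$
By (4.4), the entries of $A(\tilde\theta_n)$ have variance at most $e^{C\ell}h^d$. By (m1),
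$$E\sup_{\theta\in\mathcal B}\|A(\theta)-A(\tilde\theta_n)\|\le e^{C\ell}\rho_n.$$
For small $c_1$ both bounds are at most a negative power of $n$. Hence, outside an event of probability $n^{-c}$, $v^TA(\theta)v\ge\gamma b^2f_0/8$ for all unit $v$ and all $\theta\in\mathcal B$. Integrating along the segment from $\theta_0\in\mathcal B$, we then have
$$\|\hat\theta_{n\ell}-\theta_0\|\le C\|\Psi(\hat\theta_{n\ell})-\Psi(\theta_0)\|\le2C\|\Psi(\theta_0)\|.$$

The mean of $\Psi(\theta_0)$ is $\int\bar W\delta\,\dot m_{\tilde\theta_n}f\,dx$. The integrand vanishes outside a set of measure $\eta$, so by (4.3) the mean has norm at most $C\eta/\omega_\ell$. By (4.3), (4.4) and (3.4), each coordinate of $\Psi(\theta_0)$ has variance at most $e^{C\ell}/n$. Chebyshev's inequality and (3.4) complete the proof. □

**Proof of Theorem 4.1.** Fix an integer $p\ge\ell_0$, and let $n$ be so large that $\ell_1>p$. By Theorem 3.1 and Lemma 4.1, with probability at least $1-2e^{-p}-o(1)$,
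$$\|\hat\theta_{n\ell}-\theta_0\|\le\beta_\ell+\tau_\ell,\qquad p\le\ell\le\ell_1.\tag{4.5}$$
Let $k$ be the least $\ell\in[p,\ell_1]$ with $\beta_\ell\le\tau_\ell$, and let $k=\ell_1$ if there is none. As $\beta_\ell$ decreases and $\tau_\ell$ increases, (4.5) implies $\hat\ell\le k$. Hence $\|\hat\theta_n-\theta_0\|\le\beta_k+5\tau_k$.

If $k=p$, this is at most $6e^{C_3p}n^{-1/2}$. If $k>p$, then $\tau_k\le e^{C_3}\beta_{k-1}\le C\beta_k$, so the error is at most $C\beta_k$. In that case either $k=\ell_1$, or $\beta_k\le\tau_k$ and hence $\eta n^{d/(4s+2d)}\le Cke^{C_3k}$. Both possibilities give $k\ge c\lambda_n(\eta)$, so $\beta_k\le Cr_n(\eta)$. Since $p$ is arbitrary, the theorem follows. □

Below the threshold for $n^{1/2}$-consistency, weights equal to zero or one suffice, and there is no first order loss. In the next theorem $n$ is the total sample size.

Suppose $\eta_nn^{d/(4s+2d)}\to0$. Choose $k_n\to\infty$ with $k_n\le\log n$ and $k_n\eta_nn^{d/(4s+2d)}\to0$. Give each of the first two blocks $n'=\lfloor n/k_n\rfloor$ observations, and give the rest to the third. Let $\hat\mu_0$ use one batch per cell of the second block, with $\ell=\ell_0$. Put
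$$W(x)=I\{|\hat\mu_0(x)-m_{\tilde\theta_{n'}}(x)|\le z_n\},\qquad z_n=k_nn^{-s/(2s+d)}.$$
Let $\theta_n^*$ minimize $\|\Psi\|$ over $\mathcal B$ with this weight, and with $\tilde\theta_{n'},\rho_{n'}$ in place of $\tilde\theta_n,\rho_n$.

**Theorem 4.2** *Assume (m1) and (m2). Let the law of $(X,\varepsilon)$ and the interior point $\theta_0$ be fixed, and let the law of $(X,Y)$ belong to $\mathcal P(\theta_0,\eta_n)$, with $\eta_n$ as above. Then*
$$n^{1/2}(\theta_n^*-\theta_0)\longrightarrow_d\mathcal N_q(0,\Sigma_0^{-1}\Sigma\Sigma_0^{-1}),$$
*where $\Sigma_0=E\,\dot m_{\theta_0}(X)\dot m_{\theta_0}(X)^T$ and $\Sigma=E\,\varepsilon^2\dot m_{\theta_0}(X)\dot m_{\theta_0}(X)^T$.*

**Proof.** Condition on $\tilde\theta_{n'}$, within the event of Theorem 3.1. Both $a$ and $\rho_{n'}$ are $o(z_n)$. By (3.3) and Chebyshev's inequality, $P(W(x)=0)\to0$ uniformly on $\{\delta=0\}$. Also $P(W(x)=1)\le4a^2/\delta^2(x)$ where $|\delta(x)|\ge4z_n$. Thus
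$$E|W(X)-1|\to0,\qquad|\delta|\,EW\le4z_n,\qquad\delta^2EW\le16z_n^2.$$

Split $\Psi(\theta_0)$ according to $Y_i-m_{\theta_0}(X_i)=\delta(X_i)+\varepsilon_i$. The first part has mean $O(\eta_nz_n)=o(n^{-1/2})$. By (4.4), its variance is $O(\eta_nz_n^2h^d)=O(\eta_nk_n^3/n)=o(1/n)$. The second part differs from $n^{-1}\sum\dot m_{\theta_0}(X_i)\varepsilon_i$ by $o(n^{-1/2})$ in quadratic mean. Hence $n^{1/2}\Psi(\theta_0)\to_d\mathcal N_q(0,\Sigma)$.

Moreover, $A(\theta)=\Sigma_0+o_p(1)$ uniformly on $\mathcal B$, and $\Sigma_0$ is positive definite by (2.1). The point $\theta'=\theta_0+\Sigma_0^{-1}\Psi(\theta_0)$ lies in $\mathcal B$ with probability tending to one, and $\Psi(\theta')=o_p(n^{-1/2})$. Therefore $\Psi(\theta_n^*)=o_p(n^{-1/2})$, and $\theta_n^*-\theta'=o_p(n^{-1/2})$. □

**Remark 4.1** This is the limit in Remark 4.1 of Koul and Ni (2004), obtained there for an exact model with the design distribution as integrating measure.

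## 5 Testing the model

Throughout this section (m1)–(m3) are assumed. The *risk* of a test is the sum of its maximal error probabilities over the laws in $\mathcal P$ satisfying $H_0(\eta)$ and over those satisfying $H_1(\rho)$.

**Theorem 5.1** *For every $\alpha>0$ there is a $C_\alpha$ such that, for all large $n$ and all $0\le\eta\le\eta_0$, some test of $H_0(\eta)$ against $H_1(C_\alpha t_n(\eta))$ has risk at most $\alpha$.*

The test combines the minimized distance $T_n(\tilde\theta_n)$ with an $L_2$ statistic. Multiplying the residuals by $W$ would inflate the variance of the latter. We therefore apply $W$ only to their smooth part.

Let $g=\mu-m_{\hat\theta_n}$, so that $\|g\|_s\le2L$. Take $\ell=\lfloor c_2\log n\rfloor$ with $c_2$ a small constant, and write $w=h_J$ and $S=S_J$. From the fourth block compute $W(x)=W_\ell(x,m_{\hat\theta_n}(x))$. From its spare batches compute the fit $\hat g_J$ to the residuals $Y_i-m_{\hat\theta_n}(X_i)$. Put
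$$V(x)=\{W(x)-1\}\,\hat g_J(x).$$

Let $h_*\asymp n^{-2/(4s+d)}$ be a power of $1/2$. Then $h_*\le w$ for large $n$. Let $\Pi$ be the orthogonal projection of $L_2(\mathcal I)$ onto the piecewise polynomials of degree at most $\underline s$ on the dyadic cubes of side $h_*$. From the fifth block define an element $Z$ of the range of $\Pi$ by
$$\langle Z,\varphi\rangle=n^{-1}\sum_i\varphi(X_i)\{Y_i-m_{\hat\theta_n}(X_i)+V(X_i)\},\qquad\varphi=\Pi\varphi .$$
Compute $Z'$ in the same way from the sixth and seventh blocks. For a constant $C'_\alpha$ chosen below, reject $H_0(\eta)$ if
$$T_n(\tilde\theta_n)>(\eta_0+\eta_1)/2\qquad\text{or}\qquad\langle Z,Z'\rangle>C'_\alpha\,t_n^2(\eta).\tag{5.1}$$

In this section, expectations are conditional on the first three blocks. Write
$$\bar W=EW,\qquad\tilde g=g+(\bar W-1)Sg,\qquad\Delta_n=\|\Pi(\tilde gf)\|_{\mathcal I}.$$
We need four lemmas.

**Lemma 5.1** *Let $R\subset\mathcal I$ be a cube of side $w$, and let $\|u\|_s\le2L$. If $|u|\le t$ on a subset of $R$ of measure at least $\kappa|R|$, where $\kappa>0$, then $\sup_R|u|\le C_\kappa(t+w^s)$.*

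**Lemma 5.2** *For every law in $\mathcal P$, $E\langle Z,Z'\rangle=\Delta_n^2$ and $\operatorname{Var}\langle Z,Z'\rangle\le C(\zeta_n^4+\zeta_n^2\Delta_n^2)$.*

**Lemma 5.3** *Under $H_0(\eta)$, $\Delta_n=O_p(t_n(\eta))$.*

**Lemma 5.4** *Under $H_1(\rho)$, with probability tending to one, either the first inequality in (5.1) holds or $\Delta_n\ge c\rho-C\zeta_n$.*

**Proof of Theorem 5.1.** Under $H_0(\eta)$, the first inequality in (5.1) has probability $o(1)$ by Theorem 3.1. By Lemmas 5.2 and 5.3, $\langle Z,Z'\rangle=O_p(t_n^2(\eta))$. Choose $C'_\alpha$ so that the level is at most $\alpha/2$.

Now consider $H_1(C_\alpha t_n(\eta))$. If $C_\alpha$ is large, the second alternative in Lemma 5.4 makes $\Delta_n^2/2$ exceed the threshold in (5.1). By Lemma 5.2 and Chebyshev's inequality, it also makes $P(\langle Z,Z'\rangle\le\Delta_n^2/2)\le\alpha/4$. □

**Proof of Lemma 5.1.** By Taylor's formula and rescaling, it suffices to prove the following Remez inequality. A polynomial of degree at most $\underline s$ that is bounded by $t$ on a subset of $\mathcal I$ of measure $\kappa$ is bounded by $C_\kappa t$ on $\mathcal I$.

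If this failed, there would be polynomials of supremum norm one that are bounded by $1/j$ on sets of measure $\kappa$, $j=1,2,\dots$. A limit point would be a nonzero polynomial whose zero set has measure at least $\kappa$. This is impossible. □

**Proof of Lemma 5.2.** Since $W$ and $\hat g_J$ are independent, $EZ=\Pi(\tilde gf)$. Let $\Omega$ be the covariance operator of $Z$. Then $E\langle Z,Z'\rangle=\Delta_n^2$ and
$$\operatorname{Var}\langle Z,Z'\rangle=\|\Omega\|_{HS}^2+2\langle EZ,\Omega EZ\rangle.$$
It thus suffices to show that $\|\Omega\|_{HS}\le C\zeta_n^2$.

Write $V=W\hat g_J-\hat g_J$. Lemmas 3.1 and 3.2(c) give $\operatorname{Var}V(x)\le a^2e^{C\ell}$. For small $c_2$ it follows that $EV^2(x)\le C$.

Conditioning on $V$ decomposes $\Omega$ as $\Omega_1+\Omega_2$. The expected conditional covariance $\Omega_1$ has operator norm at most $C/n$ and rank at most $Ch_*^{-d}$. Hence
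$$\|\Omega_1\|_{HS}\le Ch_*^{-d/2}/n\le C\zeta_n^2.$$
The operator $\Omega_2$ is the covariance of $\Pi(Vf)$. It is block diagonal with respect to the cells. By (3.4), each diagonal part has trace at most $e^{C\ell}/n$. Therefore
$$\|\Omega_2\|_{HS}\le h^{-d/2}e^{C\ell}/n\le e^{C\ell}\,n^{\frac d{4s+2d}-1}.$$
For small $c_2$ this is at most $n^{d/(4s+d)-1}=\zeta_n^2$. □

**Proof of Lemma 5.3.** Write $g=\delta+(m_{\theta_0}-m_{\hat\theta_n})$, where $\delta=\mu-m_{\theta_0}$. Note that
$$\tilde g=\bar Wg+(1-\bar W)(g-Sg),\qquad|\bar W|\le2.$$
Apply Lemma 3.2(b) on $\{\delta\ne0\}$, and the first part of Lemma 3.1 to $m_{\theta_0}-m_{\hat\theta_n}$. This gives
$$\Delta_n\le C\{\eta^{1/2}\rho_n+\|\hat\theta_n-\theta_0\|+\|\delta-S\delta\|_{\mathcal I}\}.\tag{5.2}$$

For a dyadic cube $R$ of side $w$, let $\eta_R=|R\cap\{\delta\ne0\}|$. If $\eta_R\ge|R|/2$, Lemma 3.1 gives $\|\delta-S\delta\|_R^2\le Cw^{2s}\eta_R$. If $\eta_R<|R|/2$, Lemma 5.1 gives $\sup_R|\delta|\le Cw^s$, and so
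$$\|\delta-S\delta\|_R^2\le C\|\delta\|_R^2\le Cw^{2s}\eta_R.$$
Summing over $R$ gives $\|\delta-S\delta\|_{\mathcal I}\le C\eta^{1/2}w^s\le C\eta^{1/2}\rho_n$.

It remains to check that $r_n(\eta)\le Ct_n(\eta)$. For $\eta\ge(\log n)^{-2}$ this holds because $\lambda_n(\eta)\asymp\log n$. For smaller $\eta$ it holds because $\eta\le\eta^{1/2}/\log n$. The lemma now follows from (5.2) and Theorem 4.1. □

**Proof of Lemma 5.4.** Suppose the first inequality in (5.1) fails. By Corollary 3.1, $T(\tilde\theta_n)\le(\eta_0+\eta_1)/2+o_p(1)$. Put $\kappa=(\eta_1-\eta_0)/8$. Recall that $K(y)\le4/y^2$ and $\|\hat\theta_n-\tilde\theta_n\|\le2C_*\rho_n$. So there is a constant $C_4$, not depending on $c_2$, such that
$$|\{|g|>C_4\rho_n\}|\le\eta_1-2\kappa$$
outside an event of probability $o(1)$. Under $H_1(\rho)$, the set $F=\{\rho<|g|\le C_4\rho_n\}$ then has measure at least $2\kappa$.

Let $\mathcal U$ be the union of the dyadic cubes $R$ of side $w$ with $|R\cap F|\ge\kappa|R|$. Then $|\mathcal U\cap F|\ge\kappa$, so $\|g\|_{\mathcal U}\ge\kappa^{1/2}\rho$. By Lemma 5.1 and (3.4), on $\mathcal U$,
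$$\omega_\ell|g|\le C\big(c_2^{(s+d)/(2s+d)}+1/\ell\big).$$
By Lemma 3.2(a), $\sup_{\mathcal U}|1-\bar W|$ is therefore as small as we please when $c_2$ is small and $n$ is large. Also $\|Sg\|_{\mathcal U}\le C\|g\|_{\mathcal U}$ by Lemma 3.1. We may thus arrange that
$$\|(\tilde g-g)f\|_{\mathcal U}\le f_0\|g\|_{\mathcal U}/2.$$

The projection $\Pi$ commutes with restriction to $\mathcal U$. Pairing $\Pi(f\,\Pi g)$ with $\Pi g$ on $\mathcal U$ shows that $\|\Pi(f\,\Pi g)\|_{\mathcal U}\ge f_0\|\Pi g\|_{\mathcal U}$. Finally, $\|g-\Pi g\|_{\mathcal I}\le Ch_*^s\le C\zeta_n$. Together these facts give
$$\Delta_n\ge\|\Pi(gf)\|_{\mathcal U}-f_0\|g\|_{\mathcal U}/2\ge f_0\|g\|_{\mathcal U}/2-C\zeta_n,$$
which proves the lemma. □

## 6 Lower bounds

**Theorem 6.1** *Under (m1) and (m3) there is a $c>0$ such that, for all large $n$, all $0\le\eta\le\eta_0$ and every estimator $\bar\theta_n$,*
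$$\sup_{\theta\in\Theta}\ \sup_{P\in\mathcal P(\theta,\eta)}P\big(\|\bar\theta_n-\theta\|\ge c\,r_n(\eta)\big)\ge1/3.$$
*This holds even if the design is known to be uniform and the errors to be $\mathcal N_1(0,\sigma^2)$.*

**Theorem 6.2** *Assume (m1) and (m3). For every $\alpha>0$ there is a $c_\alpha>0$ such that, for all large $n$ and all $0\le\eta\le\eta_0$, every test of $H_0(\eta)$ against $H_1(c_\alpha t_n(\eta))$ has risk at least $1-\alpha$.*

Both proofs use the uniform design, an interior point $\theta_*$ of $\Theta$, and the following random regression functions. Let $\varphi\ge0$ be infinitely differentiable and supported in $[-1,1]^d$, with integer translates summing to one. For $h$ a power of $1/2$, put $\varphi_j(x)=\varphi(x/h-j)$, $j\in\{0,\dots,1/h\}^d$. There are $k\le(2/h)^d$ of these functions. For $\xi\in[-1,1]^k$ and $\|g\|_s\le\max(1,L_1)$, define
$$\mu_\xi=m_{\theta_*}+a\,g\sum_j\xi_j\varphi_j,\qquad a=c_3h^s.\tag{6.1}$$
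If $c_3$ is small, then $\|\mu_\xi\|_s\le L$ by (m3) and Leibniz's rule. Let $\Lambda_0$ denote the point mass at zero.

**Lemma 6.1** *Let $D\ge1$ be an integer and $0<t\le1/4$. Let $\Lambda_1$ be either*

*(i) the point mass at $\Delta=t/D$, or*

*(ii) the uniform law on $[-\Delta,\Delta]$, where $\Delta=t^{1/2}/D$.*

*There are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with $\pi_i\ge\Lambda_i/(1+t)$, $i=0,1$. Their moments agree up to order $D$, and differ by at most $3t$ at every order.*

**Proof.** Let $p$ be a polynomial of degree at most $D$, bounded by one on $[-1,1]$. Bernstein's inequality states that $|p'(x)|\le D(1-x^2)^{-1/2}$. Apply it to $p$, and then to $p'$ on $[-3/4,3/4]$. It follows that $|p'|\le2D$ and $|p''|\le3D^2$ on $[-1/2,1/2]$. In both cases, therefore, $|\int p\,d(\Lambda_1-\Lambda_0)|\le2t$.

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\chi_+-\chi_-$ on $[-1,1]$ of total variation at most $2t$. Taking $p=1$ shows that $\chi_+$ and $\chi_-$ have a common mass $t'\le t$. Put
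$$\pi_0=\frac{\Lambda_0+\chi_+}{1+t'},\qquad\pi_1=\frac{\Lambda_1+\chi_-}{1+t'}.$$
The last claim holds because every moment of $\Lambda_1$ of positive order is at most $t$ in absolute value. □

**Lemma 6.2** *Let $\eta>0$, $D=\lceil\lambda_n(\eta)\rceil$ and $t=\epsilon\eta$, with $0<\epsilon\le1/4$. Let $h$ satisfy (3.1) with $\ell=D$. Let $Q_i$ be the law of the sample when $\mu$ is given by (6.1), the $\xi_j$ are i.i.d. from $\pi_i$, and the errors are $\mathcal N_1(0,\sigma^2)$. If $c_3$ is a sufficiently small constant, the total variation distance between $Q_0$ and $Q_1$ is at most $C\epsilon+o(1)$.*

**Proof.** With probability $1-o(1)$, the support of every $\varphi_j$ contains at most $2n(2h)^d$ design points. Condition on such a design, and let $\Phi$ be the matrix with entries $g(X_i)\varphi_j(X_i)$. Since $\sum_j\varphi_j=1$, Jensen's inequality gives $\|\Phi v\|^2\le N\|v\|^2$, with $N=Cnh^d$.

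Let $\vartheta=aN^{1/2}/\sigma$ and $\tilde Z\sim\mathcal N_k(\vartheta\xi,I)$. Add to $\sigma N^{-1/2}\Phi\tilde Z$ an independent centered normal vector with covariance $\sigma^2(I-\Phi\Phi^T/N)$. The result has the law of $(Y_i-m_{\theta_*}(X_i))_{i\le n}$. So it suffices to compare the two laws of $\tilde Z$, whose coordinates are i.i.d. Choose $c_3$ so small that $\vartheta^2\le D/e^3$.

Let $p_0,p_1$ be the two densities of one coordinate, and let $\phi$ be the standard normal density. Then $p_0\ge\phi/2$. The Hermite expansion and Lemma 6.1 give
$$\int\frac{(p_1-p_0)^2}{p_0}\le2\int\frac{(p_1-p_0)^2}{\phi}\le18t^2\sum_{j>D}\frac{\vartheta^{2j}}{j!}\le18t^2\sum_{j>D}e^{-2j}\le3t^2e^{-2D}.$$
Since $e^{2D}\ge\eta^2n^{d/(2s+d)}\ge2^{-d}\eta^2k$, this is at most $C\epsilon^2/k$. The $\chi^2$ distance between the product laws is thus at most $e^{C\epsilon^2}-1$. □

**Proof of Theorem 6.1.** Let $v$ be a unit vector. The two exact models with parameters $\theta_*$ and $\theta_*+cn^{-1/2}v$ have Kullback–Leibler distance at most $c^2L_1^2/(2\sigma^2)$. For small $c$ this gives the lower bound of order $n^{-1/2}$.

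For $\eta>0$, use case (i) of Lemma 6.1 in Lemma 6.2, with
$$\theta_{**}=\theta_*+a\Delta v,\qquad g=(m_{\theta_{**}}-m_{\theta_*})/(a\Delta).$$
By (m3), $\|g\|_s\le L_1$. We have $\mu_\xi=m_{\theta_*}$ off the supports of those $\varphi_j$ with $\xi_j\ne0$. Because the $\varphi_j$ sum to one, we also have $\mu_\xi=m_{\theta_{**}}$ off the supports of those with $\xi_j\ne\Delta$.

Under $\pi_0$ and $\pi_1$, respectively, these exceptional sets have expected measure at most $kt(2h)^d\le4^d\epsilon\eta$. By Markov's inequality, the two priors give probability at least $1-4^d\epsilon$ to $\mathcal P(\theta_*,\eta)$ and $\mathcal P(\theta_{**},\eta)$, respectively.

Suppose an estimator has error less than $a\Delta/2$ with probability at least $2/3$ under every law of these two classes with uniform design and normal errors. It then yields a test of $Q_0$ against $Q_1$ whose two errors sum to at most $2/3+C\epsilon$. For a small constant $\epsilon$ this contradicts Lemma 6.2. Finally,
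$$a\Delta=c_3h^s\epsilon\eta/D\asymp\eta\,n^{-\frac s{2s+d}}\lambda_n(\eta)^{-\frac{s+d}{2s+d}}.$$
The larger of the two bounds is of order $r_n(\eta)$. □

**Proof of Theorem 6.2.** Take $g=1$ in (6.1). We first show that such functions usually satisfy the alternative. Suppose the $\xi_j$ are i.i.d. from a law that dominates $1/(1+t)$ times the uniform law on $[-\Delta,\Delta]$, where $0\le t\le(1-\eta_1)/4$. Put $\rho=2^{-d-3}(1-\eta_1)a\Delta$.

At each $x$, some $\varphi_j(x)$ is at least $2^{-d}$. Conditioning on the other coefficients gives, for every $\theta$,
$$P(|\mu_\xi(x)-m_\theta(x)|\le2\rho)\le t+2^{d+1}\rho/(a\Delta)\le(1-\eta_1)/2 .$$
Changing one $\xi_j$ changes $|\{|\mu_\xi-m_\theta|\le2\rho\}|$ by at most $(2h)^d$. By the bounded differences inequality, this measure exceeds $1-\eta_1$ with probability at most $\exp(-ch^{-d})$. In both cases below, $\rho\ge L_1/n$ and $h\le n^{-c}$. A union bound over $\Theta_n$ then shows that $\mu_\xi$ satisfies $H_1(\rho)$ with probability $1-o(1)$.

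Suppose first that $\eta^{1/2}\rho_n\ge\zeta_n$. Use case (ii) of Lemma 6.1 in Lemma 6.2, with $\epsilon$ small. As in the preceding proof, $\pi_0$ gives probability at least $1-4^d\epsilon$ to $H_0(\eta)$. So every test against $H_1(\rho)$ has risk at least $1-C\epsilon-o(1)$. Since $D\le C\log n$, we have $\rho\ge c\,\epsilon^{1/2}\eta^{1/2}\rho_n$, as required.

Suppose next that $\eta^{1/2}\rho_n<\zeta_n$. Take $h\asymp n^{-2/(4s+d)}$ and $c_3=\epsilon$, and let the $\xi_j$ be uniform on $[-1,1]$. Then $\rho\ge c\,\epsilon\zeta_n$. Write $\delta_\xi=\mu_\xi-m_{\theta_*}$. Let $Y-m_{\theta_*}(X)$ take the values $\pm\sigma$, with conditional mean zero under the null hypothesis and $\delta_\xi(X)$ under the alternative. These laws satisfy (e).

Let $\xi'$ be an independent copy of $\xi$. The second moment of the mixture likelihood ratio is
$$E\big(1+\langle\delta_\xi,\delta_{\xi'}\rangle/\sigma^2\big)^n\le E\exp\big(n\langle\delta_\xi,\delta_{\xi'}\rangle/\sigma^2\big)\le\exp\{n^2a^4kh^{2d}/(2\sigma^4)\}\le e^{C\epsilon^4}.$$
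The middle step uses Hoeffding's lemma and $|\langle\varphi_j,\delta_{\xi'}\rangle|\le ah^d$. So every test has risk at least $1-C\epsilon^2-o(1)$. Choosing $\epsilon$ small in terms of $\alpha$ completes the proof. □

**Remark 6.1** *Models that hold on less than half of the design space.* For fixed $\eta$, the minimized distance alone is an optimal test, and identifiability is not needed. Assume (m1) and (m3), fix any $0<\eta<\eta_1<1$, and reject when $T_n(\tilde\theta_n)>(\eta+\eta_1)/2$. Under $H_0(\eta)$ we have $\min_{\Theta_n}T\le\eta+o(1)$. Under $H_1(\rho)$ we have $T\ge\eta_1\{1-4/(\omega\rho)^2\}$. By Corollary 3.1, the risk against $H_1(C\rho_n)$ tends to zero for large $C$. The proof of Theorem 6.2 does not use $\eta<1/2$, so the rate $\rho_n$ cannot be improved here either.
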